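# Optimal Distribution-Free Mechanisms for Deferrable Electric Loads under a Flat Rate for Firm Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bitar and Xu showed that intermittent supply can be allocated to deferrable loads efficiently and truthfully by a scheduling policy that makes no use of the supply distribution. Their result requires every consumer to value energy at no less than the price $c_0$ of firm supply. We determine what is possible when marginal values may be as low as $c_0/\rho$, for any $\rho>1$. We consider a continuum of risk-neutral consumers who can buy firm energy at the rate $c_0$, and mechanisms that allocate the intermittent supply causally and are incentive compatible on every supply path.

Among waiting unit-demand consumers who arrived together, such a mechanism can use deadlines only to break ties between equal values. The best fraction of the clairvoyant welfare gain that can be guaranteed is exactly the value $\kappa^*(\rho)$ of a linear program for a single consumer. Randomized priority service approaches this value with private arrival times, deadlines and concave utilities, and with public rate limits. No mechanism exceeds it, even on one market and one supply path fixed in advance. We prove that $\kappa^*(\rho)=1-1/e$ if and only if $\rho\le 2.149\ldots$, and we give a formula for $1/\kappa^*(\rho)$ with additive error at most 2 for every $\rho$. The same constant is optimal over finite markets with unit demands and integer supply.

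## I. Introduction

Electric vehicles and other deferrable loads can absorb variable renewable supply, provided that the supplier learns how long each load can wait. Deadlines are private, and a consumer may overstate hers if she expects energy to arrive early. Whether that gamble pays depends on her beliefs about supply, which the supplier need not share. This paper asks how efficient a market can be if its schedule and its incentives must work whatever the supply turns out to be.

### A. The Deadline Differentiated Approach

Bitar and Xu [1], building on [2], combine earliest-deadline-first (EDF) scheduling with marginal cost prices. Their scheduling policy is distribution-free. Truth-telling is a dominant strategy, even though consumers may report any deadline. The outcome is efficient.

These conclusions require each consumer's marginal value to be at least the firm price $c_0$. All demand is then served, and a unit of renewable energy saves exactly $c_0$ whoever receives it. The authors observe that incentive compatibility can fail for lower values and for concave utilities, and they leave dynamic arrivals open. Price-responsive demand, such as charge that a driver wants only if it is cheap, is therefore outside their theory.

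### B. A Randomized Priority Approach

We optimize over all mechanisms for allocating the intermittent supply. The following example shows the two constraints that any of them must respect.

**Example 1** (Electric vehicle charging). Vehicles at a solar car park leave either at noon or in the evening. If the afternoon will be dark, both kinds of driver want the same thing, namely morning energy. Neither can then be offered better terms than the other. Since the morning schedule is fixed before the afternoon is seen, it cannot favor the noon vehicles on any day, except to break ties.

If instead the afternoon is bright, efficiency calls for a low price for the evening vehicles. A noon driver who foresees this will report an evening departure and leave with her morning charge. A bill therefore cannot be revised downward as more supply arrives. $\square$

Subject to these constraints, the following market turns out to be optimal.

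**Step 1** (Mechanism design). The supplier announces a rule that maps each marginal value to a random priority.

**Step 2** (Consumer reporting). Each consumer reports a time window and a utility function. Her lottery is drawn afterwards.

**Step 3** (Delivery and pricing). In each period, intermittent energy is rationed by priority. Payments are computed from the resulting priority cutoffs.

### C. Summary of Main Results

Let $\rho>1$ be the ratio of $c_0$ to the lowest admissible marginal value. Every value in between may be reported. Incentive compatibility is required on every supply path, in expectation over the mechanism's lottery. Except in the last item, firm energy is sold at the flat rate $c_0$.

- For unit-demand consumers who arrive together, the two constraints of Example 1 characterize incentive compatibility, up to ties (Theorem 1).
- The optimal worst-case efficiency is exactly the value $\kappa^*(\rho)$ of a linear program (Theorems 2 and 3). It is the same in the simplest forward market as in a market with dynamic arrivals, concave utilities and public rate limits.
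- EDF attains efficiency 1 in the forward market at $\rho=1$. The optimum drops to $1-1/e$ for $1<\rho\le 2.149\ldots$, is strictly smaller beyond that point, and is asymptotic to $\ln\ln\rho/\ln\rho$ (Theorem 4).
- The same constant is optimal over finite markets with unit demands and integer supply (Theorem 5).
- If the mechanism may also hand out firm energy, the optimal efficiency still has order $\ln\ln\rho/\ln\rho$ (Theorem 6). We do not determine its exact value in that case.

### D. Related Work

Priority service for electricity was developed by Chao and Wilson [3]. Online mechanisms for charging and scheduling commonly assume that a consumer cannot report a late departure [4], [5]. Lavi and Nisan [6] showed that without this assumption deterministic truthful auctions of expiring items perform poorly. Mechanisms that fix payments upon delivery, called prompt, are studied in [7] for known supply and in [8] for unknown supply.

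The closest work is that of Feldman *et al.* [9], in which items arrive online and buyers privately know which ones they want. They show that deterministic truthful mechanisms are essentially prompt. For lotteries over such mechanisms, they bound the competitive ratio between $\Omega(\log\nu/\log\log\nu)$ and $O(\log\nu)$, where $\nu$ is the smaller of the numbers of buyers and items. For mechanisms that are truthful in expectation, the class studied here, their lower bound is 2. Deadlines are a special case of their model, and Theorems 4 and 5 show that no constant ratio is possible for this class. Our comparison of a supply path with its truncations follows the reasoning used for deterministic mechanisms in [8], [9].

We use Myerson's payment formula [10] and the gain-sharing analysis of online matching due to Devanur, Jain and Kleinberg [11]. The priority rule that is optimal for small $\rho$ is that of Aggarwal *et al.* [12], which extends [13]. What is new about that rule is the exact range of $\rho$ in which it withstands false deadlines.

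## II. Model of Demand

Time is divided into periods $t=1,\dots,N$. There is a continuum of consumers, each of whom maximizes expected utility less payments.

**Definition 1** (Consumer type). A type consists of a window $J=\{a,\dots,d\}$ and a utility $U(y)$ for the total energy $y$ consumed within $J$. Both are private. The consumer can draw at most $r$ units per period, where $r>0$ is public and may differ across consumers.

**Assumption 1.** We have $U(y)=\int_0^yU'$, where $U'$ is nonincreasing, is at least 1 on $[0,q)$, and is zero thereafter. The demand $q$ is at most a fixed constant $Q\ge1$.

The lower bound 1 fixes the unit of money, so that $c_0=\rho$. We assume throughout that $\rho>1$. Taking $r=Q$ removes the rate limit.

**Assumption 2.** Consumers buy firm energy as they wish at the flat rate $c_0$. The mechanism allocates only intermittent energy.

We measure surplus and welfare relative to the outcome with no intermittent supply. Let $q_0$ be the smaller of $r|J|$ and the length of $\{y:U'(y)\ge c_0\}$. A consumer who receives $y$ units of intermittent energy does best by consuming $\max\{y,q_0\}$ in total. Her gain is then

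$$V(y)=\int_0^y v(z)\,dz,\qquad v=\min\{U',\rho\}\in\{0\}\cup[1,\rho].\tag{1}$$

She needs no foresight to realize this gain. If $D_t$ is the intermittent energy received through period $t$, she keeps her cumulative consumption at $\max\{D_t,\ q_0-r(d-t)\}$. This quantity grows by at most $r$ per period, and its excess over $D_t$ is nondecreasing. We therefore identify a type with the pair $(J,v(\cdot))$.

**Definition 2** (Basic market). A *basic type* $(v,d)$ has window $\{1,\dots,d\}$, utility $v\min\{y,1\}$ with $v\in[1,\rho]$, and no rate limit. A *basic market* contains only basic types.

This is the forward market of [1] with unit demands and with values allowed to fall below $c_0$.

## III. Model of Supply

The intermittent supply is a path $s=(s_1,\dots,s_N)\in\mathbb R_+^N$. It costs nothing and cannot be stored.

### A. Feasible Mechanisms

Each consumer makes one binding report, no later than the start of her reported window. She may report any type. The population of reports is a finite measure $\mu$, which no single consumer can affect.

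**Definition 3** (Mechanism). A mechanism consists of a scheduling policy and a payment rule, both possibly randomized.

- The delivery to a consumer in period $t$ depends on her report, the population of reports received so far, and $s_1,\dots,s_t$.
- Expected total delivery in period $t$ is at most $s_t$, and nobody receives energy when $s_t=0$.
- Payments may have either sign and may depend on the report, on $\mu$, and on the whole path $s$.

### B. Design Criteria

**Definition 4** (Incentive compatibility). A mechanism is *incentive compatible* (IC) if, for every $\mu$ and $s$, truthful reporting maximizes the expected surplus of every type. The expectation is over the mechanism's lottery.

**Remark 1** (Forward prices). In [1], the schedule is distribution-free while prices depend on the supply distribution. Definition 4 captures this arrangement. If a scheduling policy admits truthful forward prices for every distribution, then point masses supply payments satisfying Definition 4. Conversely, the payments constructed below are bounded, and their expectations are truthful forward prices under any distribution. Unlike [1], we admit distributions without a density and an interval of values. Our impossibility results use both.

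Let $W$ be the expected total gain (1) under truthful reporting. Let $W^*$ be the largest total gain available to a scheduler that knows all types and the path $s$.

**Definition 5** (Efficiency). The *efficiency* of a mechanism is the infimum of $W/W^*$ over all $N$, $\mu$ and $s$ with $W^*>0$.

## IV. Incentive Compatibility and Efficiency

### A. The Structure of Incentive Compatible Scheduling

A *service curve* is a nondecreasing function $Y:[0,\rho]\to[0,1]$ that vanishes on $[0,1)$. Its Myerson payment is

$$P[Y](v)=vY(v)-\int_0^vY(w)\,dw\ \ge 0.\tag{2}$$

Differentiating $v^{-1}\int_0^vY$ gives the inversion formula

$$Y(v)=\frac{P[Y](v)}{v}+\int_1^v\frac{P[Y](w)}{w^2}\,dw,\qquad v\ge1.\tag{3}$$

Since $Y$ is nondecreasing, all $v,v'\in[0,\rho]$ satisfy

$$vY(v')-P[Y](v')\le\int_0^vY,\tag{4}$$

with equality at $v'=v$. We write $Y\preceq Y'$ if $P[Y]\le P[Y']$ pointwise. By (3) this implies $Y\le Y'$. A *chain* is a sequence of service curves $Y_1\preceq\dots\preceq Y_N$.

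Fix a mechanism, a population and a path. Let $x_{d,t}(v)$ be the expectation of $\min\{1,y\}$, where $y$ is the energy delivered through period $t$ to a consumer reporting the basic type $(v,d)$.

**Theorem 1** (Deadlines only break ties). Suppose that Assumption 2 holds and the mechanism is IC. Put $Y_t=x_{N,t}$.

1. If $d,d'\ge t$ and $v>v'$, then $x_{d,t}(v)\ge x_{d',t}(v')$. In particular, for $d\ge t$ we have $x_{d,t}(v)=Y_t(v)$ for all but countably many $v$.
2. The sequence $(Y_t)$ is a chain.

Conversely, if $x_{d,t}=Y_{\min\{d,t\}}$ for some chain, then the payments $P[Y_d](v)$ make truth-telling optimal among basic types.

Thus a consumer about to leave cannot be served ahead of a more patient consumer whose value is even slightly higher. EDF escapes this restriction in [1] because all effective values there equal $c_0$.

### B. Randomized Priority Service

**Definition 6** (Priority rule). A *priority rule* is a family of service curves $X=(X_\lambda)_{\lambda>0}$, left-continuous in $\lambda$ at each $v$, such that

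- (a) $X_\lambda(v)=0$ whenever $\lambda>v$;
- (b) $X_\lambda\preceq X_{\lambda'}$ whenever $\lambda\ge\lambda'$.

For $\omega$ uniform on $(0,1]$, define the *priority* $\varphi(v,\omega)=\sup\{\lambda:X_\lambda(v)\ge\omega\}$, with $\sup\emptyset=0$. It is nondecreasing in $v$, is at most $v$, and satisfies $\mathbb P(\varphi\ge\lambda)=X_\lambda(v)$. Put

$$A(v,\lambda)=\mathbb E\big[(v-\varphi)\mathbf 1_{\{\varphi\ge\lambda\}}\big]=(v-\lambda)X_\lambda(v)-\int_\lambda^\infty X_b(v)\,db,\tag{5}$$

$$\kappa(X)=\inf_{v\in[1,\rho],\ \lambda>0}\frac{\lambda+A(v,\lambda)}{v},\qquad \kappa^*(\rho)=\sup_X\kappa(X).\tag{6}$$

Both $P$ and $A$ are linear in $X$, so (6) is an infinite-dimensional linear program. It involves no population, horizon or supply path.

A priority rule defines the following mechanism.

*Keys.* Each consumer is assigned independent uniform labels $\omega,\omega'\in(0,1]$. Her *layer* $y\ge0$ has reported value $v(y)$ and *key* $(\varphi(v(y),\omega),\omega')$. Keys are ordered lexicographically.

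*Scheduling.* In period $t$ the supplier sets a cutoff $\tau_t=(\lambda_t,\alpha_t)\in[0,\rho]\times[0,1]$, no lower than $(0,1)$. A layer *wins* a period of its reported window if its key exceeds the cutoff. Layer $y$ is delivered upon its $k(y)$-th win, where $k(y)=\lfloor y/r\rfloor+1$.

If $s_t=0$, the cutoff is $(\rho,1)$, which no key exceeds. Otherwise it is $(0,1)$ if that is feasible. Failing this, it is chosen so that deliveries equal $s_t$. Without rate limits, the policy simply serves the highest priorities first.

*Pricing.* Let $\tau_J(y)$ be the $k(y)$-th lowest cutoff in $J$, or $(\rho,1)$ if $|J|<k(y)$. Let $Y^\tau(v)$ be the probability that a layer of value $v$ has a key above $\tau$. The report $(J,v(\cdot))$ is charged

$$\int_0^QP\big[Y^{\tau_J(y)}\big]\big(v(y)\big)\,dy.\tag{7}$$

**Theorem 2** (Achievability). Suppose that Assumptions 1 and 2 hold. For every priority rule $X$, this mechanism is feasible, respects the rate limits, and is IC. Truthful consumers have nonnegative expected surplus, and the efficiency is at least $\kappa(X)$.

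**Remark 2** (All-or-nothing loads). Without rate limits, Theorem 2 also covers the nonconcave utilities of [1] with $R\ge1$. These lie below $R\min\{y,q\}$ and agree with it at $0$ and $q$. A consumer who reports this upper bound has the same key on all her layers, so she receives $q$ or nothing. The bound is thus exact under this report and can only overstate her gain from any other.

### C. Optimality

**Theorem 3** (Converse). Suppose that Assumption 2 holds. For every $\gamma>\kappa^*(\rho)$ there exist a horizon $N$, a basic market $\mu$ and a supply path $s$ on which every IC mechanism has $W<\gamma W^*$.

**Corollary 1.** Under Assumptions 1 and 2, the supremum of the efficiencies of IC mechanisms is $\kappa^*(\rho)$. The supremum is the same if only basic markets and basic reports are allowed.

The instance in Theorem 3 does not depend on the mechanism. A supplier with a perfect forecast therefore does no better, as long as truth-telling must remain optimal for consumers who hold other beliefs.

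### D. The Optimal Efficiency

Put $\beta=1-1/e$, and let $\rho_0=\beta+z_0=2.149\ldots$, where $z_0\ln z_0=\beta$. Put $L=\ln\rho$ and $\ell(x)=1+\ln\frac{1+x}{2}$.

**Theorem 4.** For every $\rho>1$:

1. $\kappa^*(\rho)\le1-1/e$, with equality if and only if $\rho\le\rho_0$.
2. The reciprocal satisfies

$$\frac{L}{\ell(L)}\le\frac1{\kappa^*(\rho)}\le\frac{L}{\ell(L)}+2.\tag{8}$$

Both guarantees come from explicit rules. For $\rho\le\rho_0$, the optimal priority is distributed as $v(1-e^{-\omega})$.

**Remark 3** (The cost of unverifiable windows). Suppose that a reported window must lie inside the true one, as in [4], [5]. The proof of Theorem 2 then needs only $X_\lambda\le X_{\lambda'}$ in place of (b), and the rule just described has efficiency at least $1-1/e$ for every $\rho$ (compare [9, Theorem 3]). The decay in (8) is therefore caused by the freedom to overstate one's availability.

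### E. Finite Markets and Subsidized Firm Energy

In a *finite market* there are finitely many unit-demand consumers, with values in $[1,\rho]$, arbitrary windows and no rate limits. The supplies $s_t$ are integers. A mechanism may depend on consumers' identities, and IC is required for every profile of the other reports.

**Theorem 5** (Finite markets). Under Assumption 2, the supremum of the efficiencies that IC mechanisms can guarantee over all finite markets is $\kappa^*(\rho)$.

A supplier could weaken the conclusion of Theorem 1 by giving firm energy to consumers who value it below cost. This does not change the order of the loss.

**Theorem 6** (Subsidized firm energy). In the continuum model, suppose that the mechanism may also deliver firm energy in any period, at a cost to welfare of $c_0$ per unit. Then every IC mechanism has efficiency $O(\ln\ln\rho/\ln\rho)$ as $\rho\to\infty$, already over basic markets.

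## V. Conclusion

We have determined the optimal efficiency of distribution-free, incentive compatible allocation of intermittent supply when firm energy is sold at a flat rate. Once values may fall below that rate, deadlines can serve only as tie-breakers in the forward market, and randomized priority service is optimal in the worst case. Dynamic arrivals, concave utilities and public rate limits cause no further loss.

Three questions remain open. The first is the exact efficiency with subsidized firm energy, particularly for $\rho$ near 1. The second concerns privately known rate limits. The third is how much can be recovered when all parties agree that supply cannot vanish, so that the truncated paths behind Theorem 1 are excluded.

## Appendix A: Proof of Theorem 1

On any fixed path, let $u_d(v)$ be the truthful surplus of type $(v,d)$. With $x$ evaluated on that path, IC gives

$$u_d(v)-u_d(1)=\int_1^vx_{d,d},\qquad 0\le u_N(v)-u_t(v)\le v\big(x_{N,N}(v)-x_{N,t}(v)\big).\tag{9}$$

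The identity holds because $u_d$ is convex with subgradient $x_{d,d}$. The lower bound holds because type $(v,N)$ can report $(v,t)$. The upper bound holds because type $(v,t)$ can report $(v,N)$.

Let $s^t=(s_1,\dots,s_t,0,\dots,0)$. By causality, deliveries through period $t$ have the same law on $s^t$ as on $s$. On $s^t$ there are no later deliveries.

*Part 1.* On $s^t$, the report $(v',d')$ yields useful energy $x_{d',t}(v')$ to every consumer whose deadline is at least $t$. Adding the incentive constraints of $(v,d)$ and $(v',d')$ against each other gives

$$(v-v')\big(x_{d,t}(v)-x_{d',t}(v')\big)\ge0.$$

Hence $Y_t$ is nondecreasing, and $Y_t(v-)\le x_{d,t}(v)\le Y_t(v+)$ for $1<v<\rho$.

*Part 2.* Apply (9) on $s^{t+1}$. There $u_N$ has derivative $Y_{t+1}$ and, by Part 1, $u_t$ has derivative $Y_t$ almost everywhere. Therefore

$$\int_1^v(Y_{t+1}-Y_t)\le u_N(v)-u_t(v)\le v\big(Y_{t+1}(v)-Y_t(v)\big),$$

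which says that $Y_t\preceq Y_{t+1}$.

*Converse.* Let type $(v,d)$ report $(v',d')$, and put $t=\min\{d,d'\}$. By the chain property and (4), her surplus is

$$vY_t(v')-P[Y_{d'}](v')\le vY_t(v')-P[Y_t](v')\le\int_0^vY_t\le\int_0^vY_d.$$

The last expression is her truthful surplus. $\blacksquare$

## Appendix B: Proof of Theorem 2

For $\tau=(\lambda,\alpha)$ with $\lambda>0$ we have $Y^\tau=(1-\alpha)X_\lambda+\alpha X_{\lambda+}$. Also $Y^{(0,1)}=X_{0+}$. By linearity, bounded convergence and (b), $\tau\ge\tau'$ implies $Y^\tau\preceq Y^{\tau'}$. In the same way, (6) and $\varphi\le v$ give

$$A^\tau(v):=\mathbb E\big[(v-\varphi)\mathbf 1_{\{\text{key}>\tau\}}\big]\ge\max\{0,\ \kappa(X)v-\lambda\}.\tag{10}$$

*Feasibility.* Let $G(\lambda,\alpha)$ be the total delivery in period $t$ under the cutoff $(\lambda,\alpha)$. It is continuous in $\alpha$, because $\omega'$ is uniform and independent of $\omega$. The function $G(\cdot,1)$ is nonincreasing and right-continuous, has left limits $G(\cdot,0)$, and vanishes at $\rho$. If $G(0,1)>s_t>0$, take the least $\lambda$ with $G(\lambda,1)\le s_t$. Then $G(\lambda,0)\ge s_t$, so some $\alpha$ gives $G(\lambda,\alpha)=s_t$. The cutoffs therefore exist, and supply is exhausted whenever $\lambda_t>0$.

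Let $n_I(y)$ be the number of wins of layer $y$ in a set $I$ of periods. It is nonincreasing in $y$. If $I$ consists of the periods of the window before $t$, every layer delivered in period $t$ satisfies $rn_I(y)\le y<rn_I(y)+r$. Two such layers differ by less than $r$, so the rate limit holds.

*Incentive compatibility.* Let a consumer of type $(J,v)$ report $(J',v')$. For $I\subseteq J'$, the set

$$\{y:rn_I(y)>y\}=\{y:\text{the key of }y\text{ exceeds }\tau_I(y)\}$$

is an initial interval. Denote its length by $D_I$. The energy delivered through period $t$ is $D_{J'\cap[1,t]}$.

For disjoint $I_0$ and $I$ we have $D_{I_0\cup I}\le D_{I_0}+D_I$. Indeed, if $y_0>D_{I_0}$ and $y>D_I$, then

$$rn_{I_0\cup I}(y_0+y)\le rn_{I_0}(y_0)+rn_I(y)\le y_0+y.$$

Now take $I=J\cap J'$, and let $I_0$ be the part of $J'$ that precedes $J$. The energy she receives within her true window is $D_{I_0\cup I}-D_{I_0}\le D_I$. Her expected gain is thus at most

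$$\mathbb E\,V(D_I)=\int_0^Qv(y)\,Y^{\tau_I(y)}\big(v'(y)\big)\,dy.$$

Since $\tau_I\ge\tau_{J'}$, her payment is at least $\int_0^QP[Y^{\tau_I(y)}](v'(y))\,dy$. By (4) and $\tau_I\ge\tau_J$, her surplus is at most

$$\int_0^Q\int_0^{v(y)}Y^{\tau_I(y)}(w)\,dw\,dy\le\int_0^Q\int_0^{v(y)}Y^{\tau_J(y)}(w)\,dw\,dy.$$

The right side is nonnegative and equals her truthful surplus.

*Efficiency.* Split the value of each delivered layer into $v-\varphi$ and $\varphi$. Layers delivered in period $t$ have $\varphi\ge\lambda_t$, and their mass is $s_t$ if $\lambda_t>0$. Hence

$$W\ge\int\!\!\int_0^QA^{\tau_J(y)}\big(v(y)\big)\,dy\,d\mu+\sum_t\lambda_ts_t.$$

Consider any feasible clairvoyant schedule. Suppose it gives a consumer $y_t\le r$ units in each period $t\in J$, for a total $\bar y$, which we may take to be at most $Q$. Let $\lambda_J(y)$ be the first coordinate of $\tau_J(y)$. For a given total, $\sum_t\lambda_ty_t$ is smallest when periods are filled in increasing order of $\lambda_t$. Thus $\sum_t\lambda_ty_t\ge\int_0^{\bar y}\lambda_J$. By (10),

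$$\kappa(X)V(\bar y)\le\int_0^QA^{\tau_J(y)}\big(v(y)\big)\,dy+\sum_t\lambda_ty_t.$$

Integrating over consumers gives $\kappa(X)W^*\le W$. $\blacksquare$

## Appendix C: Proof of Theorem 3

We obtain the market from a separating hyperplane for (6). By Theorem 4, whose proof is independent of this one, we may assume that $\gamma\le1$.

Choose $N$ so that $\delta=\rho/N$ satisfies $\gamma-3\delta>\kappa^*(\rho)$, and put $\lambda_t=(N+1-t)\delta$. The multiples of $\delta$ divide $[1,\rho]$ into cells of positive length. Each cell contains its left endpoint, and the last also contains $\rho$. Write $\langle f\rangle_C$ for the average of $f$ over the cell $C$. For a chain $Y$, with $Y_0=0$, put

$$A_t(v)=\sum_{j\le t}(v-\lambda_j)\big(Y_j(v)-Y_{j-1}(v)\big).$$

*Step 1: no chain satisfies*

$$\langle A_t+\lambda_t-\gamma v\rangle_C\ge0\quad\text{and}\quad\langle A_t\rangle_C\ge0\qquad\text{for all }C,t.\tag{11}$$

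Suppose that $Y$ does. Let $\bar Y_t$ be the service curve equal to $\langle Y_t\rangle_C$ on each cell $C$. On a cell with endpoints $v_0<v_1$, (2) and (3) give

$$P[\bar Y_t]=\frac{v_0\int_0^{v_1}Y_t-v_1\int_0^{v_0}Y_t}{v_1-v_0}=\frac{v_0v_1}{v_1-v_0}\int_C\frac{P[Y_t](w)}{w^2}\,dw.$$

So $\bar Y$ is a chain. Define $X_\lambda=\bar Y_t$ for $\lambda\in(\lambda_t-\delta,\lambda_t]$, and $X_\lambda=0$ for $\lambda>\rho$. This family is left-continuous and satisfies (b).

To check (a), let $v\in C$ and $v<\lambda_t$. Since $\lambda_t$ is a multiple of $\delta$, it is at least the right endpoint of $C$. On $C$ we then have $A_t(w)\le-(\lambda_t-w)Y_t(w)\le0$. The second condition in (11) forces $\bar Y_t=0$ on $C$. Thus $X$ is a priority rule.

For $v\in C$ and $\lambda\in(\lambda_t-\delta,\lambda_t]$, the quantity (5) is

$$A(v,\lambda)=\sum_{j\le t}(v-\lambda_j)\big(\bar Y_j(v)-\bar Y_{j-1}(v)\big)\ge\langle A_t\rangle_C-\delta.$$

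Hence $\lambda+A(v,\lambda)\ge\gamma\langle v\rangle_C-2\delta\ge(\gamma-3\delta)v$. The resulting bound is trivial for $\lambda>\rho$. So $\kappa(X)>\kappa^*(\rho)$, a contradiction.

*Step 2: separation.* The set of chains is convex. By Helly's selection theorem and bounded convergence, it is sequentially compact under pointwise convergence. The left sides of (11) therefore range over a compact convex subset of a Euclidean space. By Step 1, this set misses the nonnegative orthant. Strict separation gives weights $m_{C,t},m'_{C,t}\ge0$ such that every chain satisfies

$$\sum_{C,t}m_{C,t}\langle A_t+\lambda_t-\gamma v\rangle_C+\sum_{C,t}m'_{C,t}\langle A_t\rangle_C<0.\tag{12}$$

The zero chain shows that $m\ne0$.

*Step 3: the market.* Take a mass $\mu_{C,t}=m_{C,t}+m'_{C,t}$ of basic consumers with deadline $t$ and values uniform on $C$. Scale the weights so that the total mass is 1, and put $s_t=\sum_Cm_{C,t}$. Serving a mass $m_{C,t}$ of each class at its deadline shows that

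$$W^*\ge\bar W:=\sum_{C,t}m_{C,t}\langle v\rangle_C>0.$$

For a chain $Y$, define

$$W(Y)=\sum_{C,t}\mu_{C,t}\langle vY_t\rangle_C,\qquad E_j(Y)=\sum_{C}\sum_{t\ge j}\mu_{C,t}\langle Y_j-Y_{j-1}\rangle_C.$$

Then (12) rearranges to

$$W(Y)<\gamma\bar W+\sum_j\lambda_j\big(E_j(Y)-s_j\big).\tag{13}$$

Given an IC mechanism, let $Y$ be its chain from Theorem 1. The values have no atoms, so the exceptional set in that theorem has mass zero. The mechanism therefore has welfare $W(Y)$ and delivers at least $E_j(Y)$ in period $j$. Feasibility and (13) give $W<\gamma\bar W\le\gamma W^*$. $\blacksquare$

## Appendix D: Proof of Theorem 4

### 1) The bound $1-1/e$

For $0<\gamma<1$ and $v\ge1$, put

$$X^\gamma_\lambda(v)=\ln\frac{1-\lambda/v}{1-\gamma}\quad\text{if }\lambda\le\gamma v,$$

and $X^\gamma_\lambda(v)=0$ otherwise. Let $X$ be a priority rule with $\kappa(X)\ge\gamma$. Fix $v$ and write $T(\lambda)=\int_\lambda^\infty X_b(v)\,db$. By (5) and (6),

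$$(v-\lambda)X_\lambda(v)-T(\lambda)\ge\gamma v-\lambda.\tag{14}$$

For almost every $\lambda<v$, the left side equals $-(v-\lambda)^2\frac{d}{d\lambda}\frac{T(\lambda)}{v-\lambda}$. Integrating, we obtain for $\lambda\le\gamma v$

$$\frac{T(\lambda)}{v-\lambda}\ge\int_\lambda^{\gamma v}\frac{\gamma v-b}{(v-b)^2}\,db=X^\gamma_\lambda(v)-\frac{\gamma v-\lambda}{v-\lambda}.$$

Substituting in (14) gives $X\ge X^\gamma$. Letting $\lambda\downarrow0$ in (14) gives $T(0)\le(1-\gamma)v$, while $\int_0^\infty X^\gamma_\lambda(v)\,d\lambda=-v\big(\gamma+\ln(1-\gamma)\big)$. Therefore

$$\int_0^\infty\big|X_\lambda(v)-X_\lambda^\gamma(v)\big|\,d\lambda\le v\big(1+\ln(1-\gamma)\big).\tag{15}$$

The right side must be nonnegative, so $\gamma\le\beta$.

### 2) The threshold

We claim that $\kappa^*(\rho)=\beta$ exactly when $X^\beta$ satisfies (b). If it does, it is a priority rule. It meets (14) with $\gamma=\beta$, with equality for $\lambda\le\beta v$, so $\kappa(X^\beta)=\beta$.

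Conversely, suppose that $\kappa(X^{(n)})\to\beta$. By (15), $X^{(n)}\to X^\beta$ in $L^1$ as functions of $(v,\lambda)$. The payments then converge in $L^1$, and almost everywhere along a subsequence. Each is nonincreasing in $\lambda$, and the limit $P[X_\lambda^\beta](v)$ is continuous on $[1,\rho]\times(0,\infty)$. So the limit is nonincreasing in $\lambda$, which proves the claim.

The payment $P[X^\beta_\lambda](v)$ vanishes for $\lambda\ge\beta v$. For $\lambda<\beta v$,

$$-\frac{\partial}{\partial\lambda}P[X^\beta_\lambda](v)=\frac v{v-\lambda}-\int_{\max\{1,\lambda/\beta\}}^v\frac{dw}{w-\lambda}.$$

For $\lambda\le\beta$ this equals

$$h(v,\lambda):=\frac v{v-\lambda}-\ln\frac{v-\lambda}{1-\lambda},$$

and for $\lambda>\beta$ it equals $h(\beta v/\lambda,\beta)$. Hence (b) holds if and only if $h\ge0$ on $[1,\rho]\times(0,\beta]$.

The function $h$ is strictly decreasing in $v$. For $v\ge2$ it is also decreasing in $\lambda$, since

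$$\frac{\partial h}{\partial\lambda}=\frac{2v-v^2-\lambda}{(v-\lambda)^2(1-\lambda)}.$$

Finally, $h(v,\beta)=\beta/(v-\beta)-\ln(v-\beta)$ vanishes at $v=\rho_0>2$. If $\rho\le\rho_0$, then $h(v,\lambda)\ge h(\rho_0,\lambda)\ge h(\rho_0,\beta)=0$. If $\rho>\rho_0$, then $h(\rho,\beta)<0$. This proves Part 1.

### 3) The first inequality in (8)

Let $X$ be a priority rule. By (a), (b) and left-continuity, $P[X_\lambda](w)=\nu_w([\lambda,\infty))$ for a finite measure $\nu_w$ on $(0,w]$. By (3), the law of $\varphi(v,\omega)$ restricted to $(0,\infty)$ is

$$\frac{\nu_v}{v}+\int_1^v\nu_w\,\frac{dw}{w^2}.$$

Taking $v=\rho$ shows that $\int_1^\rho\nu_w((0,\infty))\,w^{-2}dw\le1$. For $z>1$, Tonelli's theorem gives

$$\int_1^\rho A(v,v/z)\frac{dv}{v^2}=\int_1^\rho\frac{dw}{w^2}\int_{[w/z,\,w]}\left[1-\frac bw+\int_w^{\min\{\rho,zb\}}\frac{v-b}{v^2}\,dv\right]\nu_w(db).$$

Put $x=b/w$ and extend the innermost integral to $zb$. The bracket is then at most

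$$1-2x+\ln(zx)+\frac1z\le\ln\frac z2+\frac1z,$$

and this bound is positive. Integrating $\kappa(X)v\le v/z+A(v,v/z)$ against $v^{-2}dv$ now yields

$$\kappa(X)L\le\frac{L+1}z+\ln\frac z2.$$

The choice $z=1+L$ gives $\kappa(X)L\le\ell(L)$.

### 4) The second inequality in (8)

Let $M>1$ solve $M=1+L+\ell(M)$. Put $\lambda_0=1/(e(1+M))$ and $\bar\lambda=\max\{\lambda,\lambda_0\}$. For $v\in[1,\rho]$, define

$$X_\lambda(v)=\frac1M\Big(1+\ln\frac v{2\bar\lambda}\Big)\mathbf 1_{\{v\ge2\bar\lambda\}}.$$

Its largest value is $(1+L+\ell(M))/M=1$. Direct integration gives

$$P[X_\lambda](v)=\frac1M\Big(v+\max\Big\{0,\ \ln\frac1{2\bar\lambda}\Big\}\Big)\mathbf 1_{\{v\ge2\bar\lambda\}},$$

which is nonincreasing in $\lambda$. So $X$ is a priority rule. We bound the ratio in (6) in three cases.

- If $\lambda_0\le\lambda\le v/2$, then $A(v,\lambda)=\big(v\ln\frac{v}{2\lambda}+\lambda\big)/M$. With $x=\lambda/v$, the ratio is $(1+\frac1M)x-\frac1M\ln(2x)$. Its minimum is $\ell(M)/M$, attained at $x=1/(1+M)$.
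- If $\lambda<\lambda_0$, then $A(v,\lambda)=A(v,\lambda_0)\ge\frac vM\ln\frac1{2\lambda_0}=v\,\ell(M)/M$.
- If $\lambda>v/2$, the ratio exceeds $1/2$.

Since $\ell(M)\ge\max\{1,\ell(L)\}$,

$$\frac1{\kappa(X)}\le\max\Big\{2,\ 1+\frac{1+L}{\ell(M)}\Big\}\le2+\frac L{\ell(L)}.\qquad\blacksquare$$

## Appendix E: Proof of Theorem 5

*Achievability.* Fix a priority rule $X$ and draw keys independently. Give each unit of supply, in turn, to the present and unserved consumer with the highest key among those with positive priority.

For consumer $i$, simulate this process without her. Define $\tau^i_t=(\lambda_t^i,\alpha_t^i)$ to be $(\rho,1)$ if $s_t=0$, to be $(0,1)$ if some unit of period $t$ goes unused in the simulation, and otherwise to be the lowest key served in that period. These cutoffs do not depend on her report or labels.

The real and simulated processes coincide until she is served. She is therefore served in the first period of her reported window in which her key exceeds $\tau_t^i$. Charge her (7) with these cutoffs. Conditionally on the other labels, the argument of Appendix B proves IC.

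By induction over units, the set of unserved consumers in the real process contains that in the simulation. Indeed, if the real recipient of a unit is unserved in the simulation, she is also its recipient there. Consequently every unit of period $t$ has a recipient of priority at least $\lambda_t^i$, where an unused unit counts as priority zero.

Credit each used unit with its recipient's priority $\varphi$, and credit the recipient with $v-\varphi$. All credits are nonnegative, and they sum to the welfare. Since supplies are integers, some optimal clairvoyant schedule is a matching. If it matches $i$ to a unit of period $t$, then (10) shows that their expected credits total at least

$$\mathbb E\big[(\kappa(X)v_i-\lambda_t^i)+\lambda_t^i\big]=\kappa(X)v_i.$$

Summing over the matching gives $W\ge\kappa(X)W^*$.

*Converse.* Let $\kappa^*(\rho)<\gamma<\gamma'\le1$, and take the market of Appendix C for $\gamma$. Draw $n$ types independently from $\mu$, and let the supplies be $\lceil ns_t\rceil$.

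The proof of Theorem 1 applies to each consumer with the other reports held fixed. Average the resulting chains over consumers and over the other reports. This gives a chain $Y$ for which expected welfare is $nW(Y)$ and $E_j(Y)\le s_j+1/n$. By (13),

$$\mathbb EW\le n\gamma\bar W+N\rho.$$

To bound $W^*$, mark each consumer of class $(C,t)$ independently with probability $m_{C,t}/\mu_{C,t}$. Serve the marked consumers at their deadlines while supply lasts. The number marked with deadline $t$ is binomial with mean $ns_t$, so its expected excess over supply is at most $\sqrt n$. Hence $\mathbb EW^*\ge n\bar W-N\rho\sqrt n$.

For large $n$ we obtain $\mathbb EW<\gamma'\,\mathbb EW^*$, so some realized market has $W<\gamma'W^*$. $\blacksquare$

## Appendix F: Proof of Theorem 6

Let $K$ be the largest integer with $K^32^{K+1}\le\rho$. Then $K\sim\log_2\rho$, and we may assume that $K\ge4$. Put $N=K$, $B=2^{K+1}$ and $b_t=2^{K-t}$.

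Group $t$ has deadline $t$ and value density $v^{-2}$ on $[b_t,2b_t)$. The supply $s_t=1/(2b_t)$ equals its mass. A background group has deadline $K$ and density $v^{-2}/K$ on $[1,B]$. On the path $s$ we have $W^*\ge K\ln2$. The total value of all demand is at most $K$.

Consider an IC mechanism with positive efficiency. It has $W\ge0$ on every truncation $s^t$, so its expected use of firm energy there is at most $K/\rho$.

Define $x_{d,t}$ on $s$, counting both kinds of energy. Let $Z_t(v)$ be the expected useful energy received over the whole horizon by the report $(v,K)$ on $s^t$. By IC, $Z_t$ is nondecreasing. The difference $F_t=Z_t-x_{K,t}\ge0$ is supplied by firm energy. Accounting for the background group gives

$$\int_1^BF_t(v)\frac{dv}v\le\frac{BK^2}\rho\le\frac1K,\qquad Z_t(w)\le\frac{4Kw}{b_t}\quad(1\le w\le B/2).\tag{16}$$

For the second bound, the total energy on $s^t$ is at most $2/b_t$, and the background mass on $[w,2w]$ is $1/(2Kw)$.

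The relations (9) remain valid. Let $g$ and $G$ denote $u_K-u_t$ on $s^t$ and on $s$, respectively. Then

$$0\le g\le vF_t,\qquad 0\le G\le v(Z_K-Z_t+F_t),$$

and almost everywhere $g'=Z_t-x_{t,t}$ and $G'=Z_K-x_{t,t}$. It follows that $\int_1^v(Z_K-Z_t)\le G(v)+g(1)$. Writing $p=P[Z_K]$, we obtain

$$P[Z_t](v)\le p(v)+vF_t(v)+F_t(1).\tag{17}$$

Also, for $v\le B/2$, monotonicity gives $v\,x_{t,t}(v)\le\int_v^{2v}x_{t,t}\le\int_v^{2v}Z_t+g(v)$. Hence

$$x_{t,t}(v)\le Z_t(2v)+F_t(v).\tag{18}$$

Consider a group with $a_t:=b_t/K^2\ge1$, and put $\Pi_t=\int_{a_t}^{4b_t}p(w)w^{-2}dw$. By (16), $F_t(1)\le Z_t(a_t)\le4/K$. In formula (3) for $Z_t$, the integral over $[1,a_t]$ is at most $Z_t(a_t)$. Bounding the remaining terms by (16) and (17) gives

$$Z_t(w)\le\frac9K+\frac{p(w)}w+\Pi_t+F_t(w),\qquad w\in[2b_t,4b_t].$$

By (18) and (16), the value obtained by group $t$ on the path $s$ is

$$\int_{b_t}^{2b_t}x_{t,t}(v)\frac{dv}v\le\frac{10}K+2\Pi_t.$$

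Each point lies in at most $2\log_2K+3$ of the intervals $[a_t,4b_t]$, and $\int_1^Bp(w)w^{-2}dw\le1$ by (3). These groups therefore contribute $O(\ln K)$ in total. At most $2\log_2K+1$ groups have $a_t<1$, and each contributes at most $\ln2$. The background group contributes at most 1. Hence $W/W^*=O(\ln K/K)$. $\blacksquare$
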